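# Approximate No Free Lunch for Bounded Memory over Compactly Described Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

A No Free Lunch theorem is proven for non-repeating blackbox search algorithms with $S$ bits of memory, judged by $[0,1]$-valued performance measures computed in one pass with $S$ bits. For a search space of size $N$, an explicit family of permutations is constructed whose members have descriptions of $O((S+\log(N/\varepsilon))\log^6N)$ bits and are computable in time polynomial in that length. Averaged over these permutations of any objective function, every such algorithm performs within $\varepsilon$ of random search. Algorithms may be adaptive, may use unlimited time, and may run until the space is exhausted. No unproven assumption is used. For one-to-one functions, with $N$ even, $S\le N/300$ and small $\varepsilon$, it is shown that $S$ bits of description are necessary. The construction is a pseudorandom generator of permutations for adaptive read-once branching programs.

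## 1 Introduction

The No Free Lunch theorem says that no blackbox search algorithm outperforms another on average over all functions [20]. Schumacher, Vose and Whitley [18] showed that the same is true over a set of functions exactly when that set is closed under permutation. They also observed that some such sets, like the needle-in-a-haystack functions, are highly compressible.

That observation leaves an old objection largely intact. A permutation closure has compactly described members only when those members are nearly constant. For a one-to-one function on $N$ points, a typical member needs about $N\log N$ bits, whereas practical objective functions are evaluated in time polynomial in $\log N$. Streeter [19] showed that exact No Free Lunch results fail when description length is sufficiently bounded. Droste, Jansen and Wegener [7] produced simple functions that mislead a given algorithm. Griffiths and Orponen [9] used block designs to obtain No Free Lunch results for a bounded number of steps. Almost $k$-wise uniform permutations [12] give approximate results of that kind, with descriptions that grow with the number of steps. Cryptographic permutations [14] give results for time-bounded algorithms, under unproven assumptions.

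This paper shows that description length need only grow with the *memory* used to search and to score the search. Every function has an explicit family of rearrangements, each specified by a number of bits close to that memory, over which all non-repeating algorithms within the memory bound perform almost equally. The number of steps is unrestricted.

The closest earlier work concerns pseudorandom generators for bounded memory [16]. Forbes and Kelley [8] handled programs that read their input once in an unknown order, and Chen, Lyu, Tal and Wu [4] extended this to adaptive orders. Those generators imitate *independent* values, and so address the set of all functions. The values of a permutation are not independent. Bounded memory hides the difference during runs much shorter than $N/S$ [6], but a complete run detects it by adding the values up, and in any case the generated functions lie outside the required permutation closure. To the author's knowledge, no explicit generator of permutations with comparable parameters was previously known.

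The proof takes from [1, 8, 10] the plan of repeatedly fixing part of the input with bounded independence while leaving the rest random. The obstacle is that the set of values already seen influences the rest of a run, and may carry $N$ bits of information. Section 3 provides the means to approximate that influence by simple functions. Section 4 proves the main theorem. The remaining sections give consequences, examples, and lower bounds.

## 2 Bounded Memory Framework

This section adds a memory bound to the framework of [18] and restates the problem in terms of branching programs.

### 2.1 Definitions

Let $\mathcal X=\{1,\dots,N\}$ with $N\ge2$, let $\mathcal Y$ be finite, and put $n=\log N$. Logarithms are to base 2, and implied constants are absolute. For $f:\mathcal X\to\mathcal Y$ and a permutation $\sigma$ of $\mathcal X$, let $\sigma f=f\circ\sigma^{-1}$. Let $[f]$ be the set of all $\sigma f$.

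Define an *$m$-step algorithm with memory $S$* to be a machine with at most $2^S$ states. At each step it evaluates a point determined by its state and the step number. Its next state is determined by these together with the value returned. The rules are arbitrary and need not be efficiently computable. The algorithm must be *non-repeating*: on no function in $\mathcal Y^{\mathcal X}$ does it evaluate a point twice. Any $m\le N$ is allowed. The *performance vector* $V(A,f)$ is the sequence of values that algorithm $A$ sees on $f$.

Define a *measure with memory $S$* to be a function $M:\mathcal Y^m\to[0,1]$ computed by a machine with at most $2^S$ states that reads its argument once from left to right. Its rules may also depend on the step number.

A *family* is a finite set with multiplicities, and averages respect them. Define an *$\varepsilon$-NFL result for memory $S$* over a family $F$ to be the following situation: for every $m$ and every measure $M$ with memory $S$, the averages of $M(V(A,f))$ over $f\in F$ differ by at most $\varepsilon$ between any two $m$-step algorithms with memory $S$.

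A random permutation is *$k$-wise uniform* if it sends every tuple of at most $k$ distinct points to a uniformly distributed tuple of distinct points. Its inverse then has the same property.

### 2.2 No Free Lunch and Read-Once Programs

Let $\operatorname{rand}(M,f)$ be the expected score of random search without replacement. If $\sigma$ is uniform, then $V(A,\sigma f)$ is a sample without replacement from the values of $f$, whatever $A$ may be. Thus the No Free Lunch theorem over $[f]$ reads

$$\mathbb E_\sigma\, M(V(A,\sigma f))=\operatorname{rand}(M,f).\tag{1}$$

Define a *read-once program* to be a directed acyclic graph with one source, in which

- each inner node $s$ has a label $x_s\in\mathcal X$ and one outgoing edge for each $y\in\mathcal X$;
- each sink has an output in $[0,1]$;
- no path repeats a label.

On input $\pi$, the program leaves node $s$ by the edge $\pi(x_s)$, and $P(\pi)$ is the output reached. The *size* of a program is its number of nodes.

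If $A$ and $M$ have memory $S$, then $\pi\mapsto M(V(A,f\circ\pi))$ is computed by a read-once program of size at most $(N+1)4^S$. Its nodes are the reachable triples of a step number and two states. No path repeats a label, since a path up to its first repetition is followed on some function. It therefore suffices to find a compactly described family of permutations on which every small read-once program has nearly its uniform average.

## 3 Functions of a Set of Values

Define a *character* to be a function $\chi(B)=\prod_{y\in B}\chi_y$ of a set $B\subseteq\mathcal X$, where each $\chi_y$ is a complex number of modulus one. This section shows that an average over random splittings of $B$ can be approximated using characters and tests on a few elements. Throughout, $C$ is a uniformly random subset of $\mathcal X$.

For $\psi\in(\mathbb C^2)^{\otimes N}$, let $\psi_C$ be $\psi$ written as a matrix whose rows are indexed by the factors in $C$ and whose columns are indexed by the others. Define

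$$q(\psi)=\mathbb E_C\operatorname{Tr}\big((\psi_C\psi_C^*)^2\big),\qquad \omega(\psi)=\max_\phi|\langle\psi,\phi\rangle|,$$

where $\phi$ ranges over unit product vectors. Then $q^{1/4}$ is a norm, being an $L^4$ average of Schatten 4-norms, and it is at most $\|\psi\|$.

The quantity $q$ is the acceptance probability of the product test [11], and $q^{1/4}$ is the swap norm of Bhangale, Khot, Liu and Minzer [3]. Their inverse theorem is independent of $N$, but its loss in the size of the norm is too large for use here. The next proof shares their strategy of repeatedly increasing the normalized norm.

**LEMMA1:** If $\|\psi\|=1$ and $q(\psi)\ge\delta>0$, then $\omega(\psi)\ge2^{-O(n(\log(1/\delta)+n^2))}$.

**Proof:** Identify $\psi$ with the multilinear polynomial $\sum_B\psi(B)z^B$ in variables $z_1,\dots,z_N$. Say that an operator has *cost* $a$ if it is a linear combination of tensor products of contractions whose coefficients have absolute sum at most $a$. Such an operator increases $\omega$ and $q^{1/4}$ by a factor of at most $a$. The derivative $\partial_y$ has cost 1. So does the projection $D_j$ onto degree $j$, by averaging over $(N+1)$st roots of unity. Put $r(\psi)=q(\psi)/\|\psi\|^4\le1$.

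The main claim is that there are constants $c>0$ and $m_0$ with the following property. If $\psi\ne0$ is homogeneous of degree $m>m_0$, then an operator of cost $N+1$ takes $\psi$ to a homogeneous $\psi'$ of degree $m'\le m$, such that $q(\psi')\ge N^{-O(1)}q(\psi)$ and either

- (a) $r(\psi')\ge(1+c)\,r(\psi)$, or
- (b) $m'\le(1-c)m$ and $\|\psi'\|\le\|\psi\|$.

Given the claim, start from a homogeneous part with $q\ge\delta/(N+1)^4$ and iterate. There are $O(n)$ steps of type (b), each dividing $r$ by at most $N^{O(1)}$. Hence there are $O(\log(1/\delta)+n^2)$ steps in all. The final polynomial has at most $N^{m_0}$ monomials, so it satisfies $\omega\ge N^{-m_0/2}q^{1/4}$. Each step loses a factor $N^{O(1)}$, and the lemma follows.

To prove the claim, scale so that $\|\psi\|=1$. Let $\gamma$ be the Gram matrix of the vectors $\partial_y\psi$; its trace is $m$. Write $\partial_\alpha=\sum_y\alpha_y\partial_y$.

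*Case 1: either $\sum_y\max(2\gamma_{yy}-1,0)\ge m/100$ or $\|\gamma\|\ge m/100$.* First it is shown that, for a constant $c_1>0$, some tensor product $U$ of unitaries satisfies

$$\|DU\psi\|^2\ge c_1,\qquad\text{where } D=\sum_{j\le(1-c_1)m}D_j.\tag{2}$$

Under the first alternative, exchange the two basis vectors in each factor having $\gamma_{yy}>1/2$. The mean degree, weighted by squared coefficients, becomes at most $0.99m$. Markov's inequality gives (2).

Under the second, choose a unit $\alpha$ with $\|\partial_\alpha\psi\|^2\ge m/100$. Let $G=\partial_\alpha+\partial_\alpha^*$ and $\mathcal D=\sum_jjD_j$. For a constant $\theta>0$ to be chosen, put

$$t=\theta\sqrt m,\qquad H=\frac{\mathcal D-tG-m}{t\sqrt m}.$$

On degree $j$ the norm of $\partial_\alpha$ is at most $\sqrt j$. Since $H\psi=-G\psi/\sqrt m$, it follows for $m\ge2/\theta$ that

$$\langle\psi,H\psi\rangle=0,\qquad\|H\psi\|^2\ge\tfrac1{100},\qquad\|H^2\psi\|\le\tfrac{2}{\theta m}+6\le7.$$

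By the Hölder and Paley–Zygmund inequalities, the spectral distribution of $H$ at $\psi$ gives mass at least $c_2$ to $(-\infty,-c_2]$, for a constant $c_2>0$ independent of $\theta$. Take $\theta=c_2/2$.

Now $\mathcal D-tG$ is a sum of one-factor operators, with eigenvalues $(1\pm\sqrt{1+4t^2|\alpha_y|^2})/2$. The lower is at least $-t^2|\alpha_y|^2$ and the upper is at least 1. Let $U$ send the lower and upper eigenvectors to $1$ and $z_y$. A product eigenvector sent to degree $j$ has eigenvalue at least $j-t^2$. Hence mass at least $c_2$ is sent to degrees at most $m-c_2\theta m+\theta^2m=(1-\theta^2)m$. This proves (2).

Write $\psi=\psi_1+\psi_2$, where $\psi_1=D_mU^*DU\psi$ and $\psi_2=D_mU^*(1-D)U\psi$. By (2), $\|\psi_2\|^2\le1-c_1$. If $q(\psi_1)\le(c_1/4)^4q(\psi)$, the triangle inequality gives $q(\psi_2)\ge(1-c_1)q(\psi)$, so $\psi_2$ satisfies (a). Otherwise $q(DU\psi)\ge q(\psi_1)>(c_1/4)^4q(\psi)$, and the homogeneous part of $DU\psi$ with largest $q$ satisfies (b).

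*Case 2: neither alternative holds.* Then $\sum_y\gamma_{yy}^2\le0.505m$ and $\operatorname{Tr}\gamma^2\le m^2/100$.

For $e\in\{0,1,2\}^N$, let $w(e)=2^{-|\{y:\,e_y=1\}|}$, and define $\|\sum c_ez^e\|_*^2=\sum w(e)|c_e|^2$. Then

$$q(\psi)=\|\psi^2\|_*^2.$$

Indeed, the trace defining $q$ is the inner product of $\psi\otimes\psi$ with its image under exchange of the factors in $C$. Averaging over $C$ projects each pair of factors onto its symmetric part, and the projection has coordinates $\sqrt{w(e)}\,c_e$, where from now on $\psi^2=\sum c_ez^e$.

Choose $e$ with probability $w(e)|c_e|^2/q(\psi)$. Then $\Pr[e_y=2]=q(\partial_y\psi)/q(\psi)$. If this is at least $1.01\gamma_{yy}^2+0.01/N$ for some $y$, then $\partial_y\psi$ satisfies (a). Otherwise the number $j(e)$ of twos has mean at most $0.521m$, so $b=m-j(e)/2$ has mean at least $0.739m$.

Note that $e$ has $2b$ nonzero entries. Whenever $z_yz_{y'}$ divides $z^e$, let $e^{yy'}$ be the exponent of the quotient, and let $c_e^{yy'}$ be its coefficient in $\partial_y\psi\,\partial_{y'}\psi$. If $z^Bz^{B'}=z^e$ with $|B|=|B'|=m$, then $\sum_{y\in B}1/e_y=\sum_{y\in B'}1/e_y=b$. Therefore

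$$b^2c_e=\sum_{y,y'}\frac{c_e^{yy'}}{e_ye_{y'}}.$$

This sum has at most $4b^2$ terms, and in each of them $w(e)/(e_ye_{y'})^2\le w(e^{yy'})/4$. Cauchy–Schwarz gives $b^2w(e)|c_e|^2\le\sum_{y,y'}w(e^{yy'})|c_e^{yy'}|^2$. Summing over $e$,

$$\sum_{y,y'}\|\partial_y\psi\,\partial_{y'}\psi\|_*^2\ge(0.739m)^2q(\psi).$$

Let $\alpha$ have independent standard complex Gaussian entries. Then $\mathbb E\,q(\partial_\alpha\psi)$ is twice the last sum, hence at least $1.09m^2q(\psi)$. Also $\mathbb E\|\partial_\alpha\psi\|^4=m^2+\operatorname{Tr}\gamma^2\le1.01m^2$ and $\mathbb E\|\alpha\|^4\le2N^2$. Consequently some $\alpha$ satisfies

$$q(\partial_\alpha\psi)>q(\psi)\big(1.05\|\partial_\alpha\psi\|^4+0.01\|\alpha\|^4/N^2\big).$$

By homogeneity $\alpha$ may be taken to be a unit vector, and then $\partial_\alpha\psi$ satisfies (a). □

**LEMMA2:** Let $\mu$ be the distribution on sets $B\subseteq\mathcal X$ that includes each element independently with probability $p\in[1/N,1-1/N]$. Let $u,v$ take values in $[0,1]$, and let

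$$h(B)=\mathbb E_C\,u(B\cap C)\,v(B\setminus C).$$

For $0<\eta<1/2$, put $\kappa=\log(1/\eta)+n^2$. Then $h$ is within $\eta$ in $L^2(\mu)$ of a linear combination of functions $\chi(B)1[R\subseteq B]$, where the $\chi$ are characters, $|R|=O(\kappa n^2)$, and the coefficients have absolute sum $2^{O(\kappa n^3)}$.

**Proof:** It suffices to obtain error $4\eta$. Identify $L^2(\mu)$ with $(\mathbb C^2)^{\otimes N}$. For fixed $C$, the function $u(B\cap C)v(B\setminus C)$ is a matrix of rank at most one and norm at most 1. Hence $|\langle\psi,h\rangle|\le q(\psi)^{1/4}$ for every $\psi$. By LEMMA1 there is $\Lambda=2^{O(\kappa n)}$ such that $\|\psi\|\le1$ and $q(\psi)^{1/4}\ge\eta^2$ imply $\omega(\psi)\ge1/\Lambda$.

Let $h_1$ be the point nearest to $h$ in $\Lambda$ times the convex hull of the unit product functions, and let $\psi=h-h_1$. Then $\|\psi\|\le1$ and $\operatorname{Re}\langle\psi,h_1\rangle=\Lambda\omega(\psi)$, so

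$$\|\psi\|^2+\Lambda\omega(\psi)=\operatorname{Re}\langle\psi,h\rangle\le q(\psi)^{1/4}\le1.$$

This forces $\|\psi\|\le\eta$. Sampling $J=\lceil\Lambda^2/\eta^2\rceil$ terms of $h_1$ (Maurey's argument) gives unit product functions $\phi^1,\dots,\phi^J$ for which $h_2=(\Lambda/J)\sum_i\phi^i$ is within $2\eta$ of $h$.

These products need not have modulus one, so they are cut off. Write $\phi_C$ for the product of the factors of $\phi$ indexed by $C$, each factor having norm 1. Put $\Theta=\sqrt J/\eta$ and

$$w(B)=\Pr_C\big[\,|\phi^i_C(B)|\le\Theta\text{ for all }i\,\big].$$

Markov's inequality gives $\mathbb E(1-w)\le\eta^2$, so $\|h-wh_2\|\le3\eta$. It remains to approximate $w\phi$ within $\eta/\Lambda$ for each $\phi=\phi^i$.

Let $a_y=\mathbb E|\phi_y|$ and $b=\sum_y(1-a_y)$. Then

$$\|w\phi\|^2\le\Theta\,\mathbb E_C\mathbb E|\phi_C|=\Theta\prod_y\frac{1+a_y}2\le\Theta e^{-b/2}.$$

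Thus either zero is an adequate approximation or $b=O(\kappa n)$. Assume the latter.

Take the orthogonal (Efron–Stein) decomposition $w=\sum_Rw^R$ under the product measure $|\phi|^2\mu$. Since $w=\mathbb E_Cw_C$ for indicators $w_C$ depending only on the coordinates in $C$, Cauchy–Schwarz gives $\|w^R\|^2\le2^{-|R|}\mathbb E_C\|w_C^R\|^2$ under that measure. Discarding the terms with $|R|>d_1$, for a suitable $d_1=O(\kappa n)$, therefore changes $w|\phi|$ by at most $\eta/(2\Lambda)$ in $L^2(\mu)$.

At most $(N+1)^{d_1}$ terms remain. Each is a function of the coordinates in $R$, of norm at most 1, multiplied by $\prod_{y\notin R}|\phi_y|$. In the orthogonal decomposition under $\mu$, the part of this product above degree $d_2$ has squared norm at most

$$2^{-d_2}\prod_y\big(a_y^2+2(1-a_y^2)\big)\le2^{-d_2}e^{2b}.$$

A suitable $d_2=O(\kappa n^2)$ thus puts $w|\phi|$ within $\eta/\Lambda$ of a polynomial of degree $d_1+d_2$ and norm at most 2. Expanding the orthonormal basis $\prod_{y\in R}(1[y\in B]-p)/\sqrt{p(1-p)}$ shows that its monomial coefficients have absolute sum $N^{O(d_1+d_2)}$. Finally, $\phi$ is $|\phi|$ times a character and a constant of modulus one. □

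## 4 Compressing No Free Lunch

Call a program *tidy* if all paths from the source to a node $s$ query the same set $Z_s$. Any read-once program of size $W$ can be made tidy at size $2NW^2$. Let $Z_s$ be the union of the sets queried on paths to $s$, and between adjacent nodes $s,s'$ insert a chain that queries $Z_{s'}\setminus(Z_s\cup\{x_s\})$ and ignores the answers. Let $P_s(\pi)$ be the indicator that $s$ is reached.

Norms and unmarked expectations refer to a uniform permutation $\pi$. For $J\subseteq\mathcal X$, let $E_J$ be the orthogonal projection that averages $G(\pi g)$ over $g\in\operatorname{Sym}(J)$.

Define a function of $\pi$ to be *$(Z,K)$-simple* if it is a linear combination of terms

$$\chi(\pi(Z))\,1[\rho\subseteq\pi],$$

where $\chi$ is a character, $\rho$ is an injection defined on at most $K$ points of $Z$, and the coefficients have absolute sum at most $2^K$. Conjugation preserves this property, as does $E_J$ for $J\subseteq Z$. Multiplication adds the values of $K$.

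Standard facts about representations of symmetric groups will be used [5, 17]. If $|Z|=m$, the irreducible representations of $\operatorname{Sym}(Z)$ correspond to partitions $\lambda$ of $m$. Call $m-\lambda_1$ the *level* of $\lambda$. By the branching rule, $\lambda$ contains a nonzero vector invariant under the symmetric group on $m-j$ points exactly when its level is at most $j$. Split any function as $G=G^{\le d}+G^{>d}$ according to level. For $P_s$, the set $Z$ is always $Z_s$.

**LEMMA3:** Let $s$ be a node of a tidy program of size $W$, let $d\ge1$, and let $0<\eta<1/2$. Then $P_s^{\le d}$ is within $\eta$ of a $(Z_s,K)$-simple function, where $K=O\big((dn+\log(W/\eta)+n^2)\,n^3\big)$.

**Proof:** Put $Z=Z_s$ and $m=|Z|$. If $m\le d$, then $P_s^{\le d}=P_s$ is a sum of at most $N^d$ indicators $1[\rho\subseteq\pi]$. Assume $m>d$.

Let $\Gamma$ be the average of $E_{Z\setminus J}$ over the $d$-subsets $J$ of $Z$. It commutes with $\operatorname{Sym}(Z)$, so it acts on each $\lambda$ as a scalar. That scalar is zero above level $d$. Otherwise it is at least $1/\dim\lambda\ge N^{-d}$, because $\lambda$ occurs in the action on $d$-tuples. Hence $P_s^{\le d}=\Gamma^+\Gamma P_s$, where $\Gamma^+$ is an element of the group algebra of operator norm at most $N^d$.

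For each $J$,

$$E_{Z\setminus J}P_s=\sum_{\rho}1[\rho\subseteq\pi]\,h_\rho(\pi(Z)).$$

Here $\rho$ ranges over injections on $J$, and $h_\rho(B)$ is the probability of reaching $s$ given $\rho\subseteq\pi$ and $\pi(Z)=B$. If $m=N$ this is a constant and needs no approximation.

Otherwise, cut each path to $s$ at its first node $r$ with $|Z_r\setminus J|=\lfloor(m-d)/2\rfloor$. The sets $B_1=\pi(Z_r\setminus J)$ and $B_2=\pi(Z\setminus(Z_r\cup J))$ form a uniform splitting of $B\setminus\rho(J)$ into the prescribed sizes. Given that splitting, the two parts of the path are independent. Thus

$$h_\rho(B)=\sum_r\mathbb E\,u_r(B_1)\,v_r(B_2)$$

for functions $u_r,v_r$ with values in $[0,1]$. Extend them to all sets by deleting $\rho(J)$ from the argument and returning zero if the resulting size is wrong. A uniformly random $C$ produces the right sizes with a fixed probability of at least $1/(N+1)$. Each summand is therefore a constant, at most $N+1$, times a function of the form in LEMMA2.

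Apply that lemma with $p=m/N$ and accuracy $\eta/(W(N+1)^{2d+2})$. The distribution of $\pi(Z)$ is $\mu$ conditioned on an event of probability at least $1/(N+1)$. Summing over $r$ and $\rho$, and averaging over $J$, therefore approximates $\Gamma P_s$ within $\eta N^{-d}$. The approximation is simple, since $1[R\subseteq\pi(Z)]$ is a sum of at most $N^{|R|}$ indicators $1[\rho'\subseteq\pi]$.

It remains to apply $\Gamma^+$. The factor $\chi(\pi(Z))$ is invariant under $\operatorname{Sym}(Z)$. The indicators $1[\rho'\subseteq\pi]$ with domain in $Z$ and a given image of size $a$ are orthogonal, have equal norms, and are permuted by $\operatorname{Sym}(Z)$. There are at most $N^a$ of them, so $\Gamma^+$ multiplies the coefficient sum by at most $N^{d+a}$. With $\kappa=O(dn+\log(W/\eta)+n^2)$, all domains have size $O(\kappa n^2)$ and the coefficient sum is $2^{O(\kappa n^3)}$. □

The next lemma shows that the high levels are removed by shuffling the points outside a weakly random set.

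**LEMMA4:** Let $T\subseteq\mathcal X$ be a random set that is distributed, on any $2d$ or fewer points, like a uniform $t$-subset, where $t\le N/64$. For every $Z\subseteq\mathcal X$ and every $G$ with $\|G\|\le1$,

$$\Pr\big[\,|Z\cap T|>|Z\setminus T|+2d\,\big]\le32^{-d},\qquad\mathbb E_T\|E_{Z\setminus T}G^{>d}\|^2\le3(7/8)^d.$$

**Proof:** Let $m=|Z|$ and $j=|Z\cap T|$. Counting $d$-subsets gives $\Pr[j\ge a]\le64^{-d}\binom md/\binom ad$ for $a\ge d$. Taking $a>m/2+d$ proves the first inequality.

For the second, it suffices to bound the operator $\mathbb E_TE_{Z\setminus T}$ by $3(7/8)^d$ on each $\lambda$ of level $\ell>d$. If $\ell\ge m/4$, the projection vanishes unless $j\ge\ell$, which has probability at most $(e/16)^d$. Assume $\ell<m/4$.

Let $\Delta_J$ be the sum of $1-g$ over the transpositions $g$ of $J$. Then $0\le\Delta_{Z\setminus T}\le\Delta_Z$. On $\lambda$, the operator $\Delta_Z$ is the scalar $\delta(\lambda)$ equal to $\binom m2$ minus the sum of the contents (column minus row) of the cells. That sum is at most $m(\lambda_1-1)/2$, and is at least its value for the hook with the same first row. Hence, for every partition,

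$$m\ell/2\le\delta(\lambda)\le m\ell.\tag{3}$$

On $\lambda$ one has $E_{Z\setminus T}\le(1-\Delta_{Z\setminus T}/\delta(\lambda))^d$. The right side has degree $2d$ in the indicators of $T$, so its expectation may be computed with $T$ a uniform $t$-subset. That expectation commutes with $\operatorname{Sym}(Z)$ and so equals its normalized trace. By the branching rule this is

$$\mathbb E\big(1-\delta(\lambda')/\delta(\lambda)\big)^d,$$

where $\lambda'$ is the shape filled by $1,\dots,m-j$ in an independent uniform standard tableau of shape $\lambda$.

Let $f^*$ count the standard tableaux of $\lambda$ with its first row deleted. Any $\ell$-set occurs as the set of entries below the first row in at most $f^*$ tableaux. Every $\ell$-subset of $\{\ell+1,\dots,m\}$ occurs in exactly $f^*$. So each set has probability at most $1/\binom{m-\ell}{\ell}\le(3/2)^\ell/\binom m\ell$.

For a uniform $\ell$-set, the number of entries exceeding $m-j$ is distributed like the intersection size of $T$ with a fixed $\ell$-set. It reaches $\ell/2$ with probability at most $2^\ell64^{-\ell/2}=4^{-\ell}$. Thus $\lambda'$ has level at least $\ell/2$ except with probability $(3/8)^\ell$. Likewise $j\le m/2$ except with probability $4^{-m}$. When both hold, (3) gives $\delta(\lambda')\ge m\ell/8\ge\delta(\lambda)/8$. The expectation is therefore at most $(7/8)^d+(3/8)^d+4^{-d}$. □

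Call $Z$ *balanced* if each of $Z$ and $\mathcal X\setminus Z$ has at most $2d$ more points inside $T$ than outside it.

**LEMMA5:** Fix $T$ and a balanced $Z$. Let $\nu$ be a $k$-wise uniform distribution that is invariant under $\pi\mapsto\pi g$ for $g\in\operatorname{Sym}(\mathcal X\setminus T)$. If $G$ is $(Z,K)$-simple and $k\ge2K+4d+2j$ with $j\ge1$, then

$$|\mathbb E_\nu G-\mathbb EG|\le2^{K+1}(N+1)^32^{-j/2}.$$

**Proof:** Consider one term $\chi(\pi(Z))1[\rho\subseteq\pi]$. Put $Z_1=Z$ and $Z_0=\mathcal X\setminus Z$. Choose at most $2K+4d$ points, including the domain of $\rho$, whose removal leaves each $Z_i$ with $t_i$ points inside $T$ and $u_i\ge t_i$ outside. The restriction of $\pi$ to the chosen points has the same law under both distributions. Condition on it, and discard those points and their values.

What remains is a $2j$-wise uniform bijection on $N'\le N$ points with the same invariance. It suffices to compare the expectations of $\chi(\pi(Z_1))$. Assume $N'>0$, and put $u=u_0+u_1$ and $p=u_1/u$.

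Give a value $y$ the *type* $\xi_y=i$ if $\pi^{-1}(y)\in Z_i\cap T$, and the type $*$ otherwise. Given the types, $\pi(Z_1)$ consists of the values of type 1 and a uniform $u_1$-subset of those of type $*$. That subset may be obtained by independent choices with probability $p$, conditioned on an event of fixed probability $\beta\ge1/(N+1)$. Expressing the event by $(N+1)$st roots of unity $\zeta$ gives

$$\mathbb E[\chi(\pi(Z_1))\mid\xi]=\beta^{-1}\,\mathbb E_\zeta\,\zeta^{-|Z_1|}\prod_yg_y(\xi_y),$$

where $g_y(0)=1$, $g_y(1)=\zeta\chi_y$, and $g_y(*)=1-p+p\zeta\chi_y$.

Fix $\zeta$. Suppose for the moment that the types are independent, with probabilities $t_0/N'$, $t_1/N'$ and $u/N'$. Let $a_y$ and $v_y$ be the mean and variance of $g_y$. Since $t_i\le u_i$,

$$v_y\le\sum_{i=0,1}\frac{t_i}{N'}|g_y(i)-g_y(*)|^2\le\frac u{N'}\big(1-|g_y(*)|^2\big)=1-|a_y|^2-v_y.$$

Write $g_y=a_y+z_y$. Following [8], group the terms of the product by their $j$th factor $z$:

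$$\prod_yg_y=G_0+\sum_yH_y\prod_{y'>y}g_{y'}.$$

Here $G_0$ collects the terms with fewer than $j$ factors $z$. The function $H_y$ collects the terms of $\prod_{y'\le y}g_{y'}$ with exactly $j$ such factors, one of which is $z_y$. By orthogonality,

$$\mathbb E|H_y|^2\le2^{-j}\prod_{y'\le y}\big(|a_{y'}|^2+2v_{y'}\big)\le2^{-j}.$$

The types of a uniform bijection are these independent types conditioned on their most likely vector of counts, which has probability at least $(N+1)^{-2}$. So $\mathbb E|H_y|^2\le(N+1)^22^{-j}$ for a uniform bijection.

Both $G_0$ and $|H_y|^2$ are sums of functions of at most $2j$ types, so their expectations under $\nu$ equal the uniform ones. Since $|g_y|\le1$, the two expectations of $\prod_yg_y$ differ by at most $2N(N+1)2^{-j/2}$. Multiplying by $\beta^{-1}$ and by the coefficient sum completes the proof. □

**LEMMA6:** Let $0<\varepsilon<1/2$ and $L=\log(NW/\varepsilon)$. Let $k$ be at least a sufficiently large constant times $Ln^4$. Let $\sigma,\tau,g$ be independent, with $\sigma$ and $\tau$ $k$-wise uniform and $g$ a uniform permutation of the first $N-\lfloor N/64\rfloor$ points. Then every read-once program $P$ of size at most $W$ satisfies

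$$|\mathbb E\,P(\sigma g\tau)-\mathbb EP|\le\varepsilon.$$

**Proof:** Assume $P$ is tidy, which changes $L$ by a constant factor. Put $\eta=\varepsilon/(12W^2)$. Let $T$ be the preimage under $\tau$ of the last $\lfloor N/64\rfloor$ points, and abbreviate $E_{Z_s\setminus T}$ to $E_s$.

By LEMMA4, with a suitable $d=O(L)$, the following holds with probability at least $1-\varepsilon/2$: every $Z_s$ is balanced, and every node has $\|E_sP_s^{>d}\|\le\eta$. Fix such a $\tau$. The distribution $\nu$ of $\sigma g\tau$ then satisfies the hypotheses of LEMMA5.

Applying $E_s$ to the function from LEMMA3 gives a $(Z_s,O(Ln^4))$-simple function $a_s$ with

$$\|a_s-E_sP_s\|\le2\eta.$$

At the source take $a_s=1$. Let $I_{ss'}$ indicate that the edge $\pi(x_s)$ leads from $s$ to $s'$. For each node $s'$ other than the source, define

$$r_{s'}=E_{s'}\Big(\sum_sa_sI_{ss'}\Big)-a_{s'}.$$

This expression would vanish if every $a_s$ were replaced by $E_sP_s$. Indeed, $P_{s'}=\sum_sP_sI_{ss'}$, the indicator $I_{ss'}$ is invariant under $\operatorname{Sym}(Z_s)$, and $E_{s'}E_s=E_{s'}$ for adjacent nodes. Therefore $\|r_{s'}\|\le2W\eta$.

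If $s$ leads to $s'$ and $\pi(x_s)=y$, then $\chi(\pi(Z_s))=\overline{\chi_y}\,\chi(\pi(Z_{s'}))$. Hence $r_{s'}$ and $|r_{s'}|^2$ are $(Z_{s'},O(Ln^4))$-simple. Applying LEMMA5 with error $\eta^2$ to $|r_{s'}|^2$ and to $a_s$ yields

$$\mathbb E_\nu|r_{s'}|\le3W\eta,\qquad|\mathbb E_\nu a_s-\mathbb EP_s|\le3\eta.$$

Let $Q_s\in[0,1]$ be the output of the program started at $s$. At inner nodes, $Q_s=\sum_{s'}I_{ss'}Q_{s'}$. Because the program is read-once, $Q_{s'}$ does not depend on the values at $Z_{s'}$. The invariance of $\nu$ thus allows $E_{s'}$ to be dropped from $\mathbb E_\nu[r_{s'}Q_{s'}]$. The sum over $s'$ then telescopes, giving

$$\mathbb E_\nu P=\sum_{s'}\mathbb E_\nu[r_{s'}Q_{s'}]+\sum_{\text{sinks }s}Q_s\,\mathbb E_\nu a_s.$$

Since $\mathbb EP=\sum_{\text{sinks }s}Q_s\,\mathbb EP_s$, the two expectations differ by at most $3W^2\eta+3W\eta\le\varepsilon/2$. The excluded choices of $\tau$ contribute at most $\varepsilon/2$. □

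Two published results make the construction explicit.

- For $k\le N/2$ and $\delta>0$, there is a family of permutations of $N$ points that sends each $k$-tuple of distinct points to within $\delta$ of uniform in total variation. It is indexed by keys of $O(k\log N+\log(1/\delta))$ bits, and its members and their inverses are computable in time polynomial in that length [12, 13]. This form, for every $N$, is stated in [15].
- Any such family is within $O(\delta N^{4k})$ in total variation of a $k$-wise uniform distribution [2].

**THEOREM:** For all $N\ge2$, $W\ge1$ and $0<\varepsilon<1/2$, there is a family $\Pi$ of permutations of $\mathcal X$, indexed by keys of $O(\log(NW/\varepsilon)\log^6N)$ bits, such that every read-once program $P$ of size at most $W$ satisfies

$$|\mathbb E_{\pi\in\Pi}P(\pi)-\mathbb EP|\le\varepsilon.$$

A single algorithm computes $\pi(x)$ and $\pi^{-1}(x)$ from the parameters, the key and $x$, in time polynomial in $\log(NW/\varepsilon)$.

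**Proof:** Let $k\ge64$ be a sufficiently large constant times $\log(NW/\varepsilon)\,n^4$. Put $N_0=N$ and $N_{i+1}=N_i-\lfloor N_i/64\rfloor$, stopping at the first $h$ with $N_h\le2k$. Then $h=O(n)$. Take independent permutations $\sigma_i,\tau_i,g_i$ of the first $N_i$ points, with $\sigma_i,\tau_i$ $k$-wise uniform and $g_i$ uniform. Define

$$\pi_i=\sigma_0\cdots\sigma_{i-1}\;g_i\;\tau_{i-1}\cdots\tau_0.$$

With the outer factors fixed, $P(\pi_i)$ is computed from $g_i$ by a read-once program on $N_i$ points of size at most $W$. To obtain it, relabel the queries and edges, and bypass the nodes whose answers are forced. LEMMA6 therefore gives $|\mathbb EP(\pi_{i+1})-\mathbb EP(\pi_i)|\le\varepsilon/(3h)$. Since $\pi_0$ is uniform, $\pi_h$ has error at most $\varepsilon/3$.

In $\pi_h$, replace each $\sigma_i$ and $\tau_i$ by the explicit family above, with $\delta$ a small constant times $\varepsilon/(nN^{4k})$. This adds error at most $\varepsilon/3$ and uses $O(kn)$ bits per factor. Generate $g_h$ within $\varepsilon/3$ by reducing an $O(kn)$-bit integer modulo $N_h!$. The whole key has $O(kn^2)$ bits. □

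Combining the theorem with (1), for $W=(N+1)4^S$ and $\Sigma=\{\pi^{-1}:\pi\in\Pi\}$, gives the main result.

**NFL ("Bounded Memory"):** For all $N\ge2$, $S\ge0$ and $0<\varepsilon<1/2$, there is a family $\Sigma$ of permutations of $\mathcal X$ indexed by keys of

$$O\big((S+\log(N/\varepsilon))\log^6N\big)$$

bits, whose members and their inverses are computable in time polynomial in that length, with the following property. For every $\mathcal Y$, every $f:\mathcal X\to\mathcal Y$, every $m\le N$, and every non-repeating $m$-step algorithm $A$ and measure $M$ with memory $S$,

$$\big|\mathbb E_{\sigma\in\Sigma}\,M(V(A,\sigma f))-\operatorname{rand}(M,f)\big|\le\varepsilon/2.$$

## 5 NFL and Partial Permutation Closure

For any family $F$ of functions, define its *partial closure* to be the family

$$\Sigma(F)=\{\sigma f:\sigma\in\Sigma,\ f\in F\}.$$

An $\varepsilon$-NFL result for memory $S$ holds over $\Sigma(F)$, and the same $\Sigma$ serves for every $F$. Full permutation closure can add about $N\log N$ bits to the description of a function. Partial closure adds one key.

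The duality of [18] states that $V(\sigma A,f)=V(A,\sigma f)$, where $\sigma A$ evaluates $\sigma^{-1}(x)$ whenever $A$ would evaluate $x$. Thus, for any algorithm $A$ and measure with memory $S$, and any single function $f$, the following agree within $\varepsilon/2$:

- The average performance of $A$ over $[f]$.
- The average performance of $A$ over $\Sigma(\{f\})$.
- The average performance on $f$ of the algorithms $\sigma A$ with $\sigma\in\Sigma$.

In other words, an efficiently computable random change of representation reduces every such algorithm to random search. The same holds for randomized algorithms with an unlimited read-only tape of random bits, since these are mixtures of deterministic ones.

## 6 Examples

Every fixed enumeration has memory zero. A depth-first traversal of a binary tree of depth $n$ needs $O(n)$ bits to avoid repetition, and may use its remaining memory to order the branches adaptively. A search may also work through disjoint regions in turn, keeping a full record of its visits to the current region and a summary of the others.

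For values of $\operatorname{poly}(n)$ bits, measures with polynomial memory include the best value found, the time to reach a target, and the mean of the best-so-far values, each scaled to $[0,1]$.

Let $I$ be the identity function on the $n$-bit strings. Its class $[I]$ is the incompressible example of [18]. Fix any polynomial $S$ in $n$, and let $\varepsilon=2^{-n}$. Then $\Sigma(\{I\})$ is a subfamily of $[I]$ whose members are evaluated in polynomial time. An $\varepsilon$-NFL result for memory $S$ holds over it through all $2^n$ steps.

Similarly, let $f$ be the objective function of a MAX-SAT instance. Every member of $\Sigma(\{f\})$ is evaluated in polynomial time and takes each value exactly as often as $f$ does. No non-repeating algorithm with memory $S$ gains more than $2^{-n}$ over random search on this family, under any measure with memory $S$.

Non-repetition is a real restriction. A heuristic that avoids repetition by storing its whole history is covered only while that history fits in $S$ bits. Removing the read-once hypothesis from the THEOREM would prove that NP lacks polynomial-size branching programs. Otherwise a small program could test whether the values on a set of points, slightly more numerous than the bits of a key, are consistent with some key.

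## 7 Problem Description Length

The dependence of description length on memory cannot be removed. Part (a) below uses only the memory of the measure. Part (b) uses the memory of the algorithm, with a one-bit measure.

**LEMMA7:** Let a family have $F\subseteq[f]$ as its set of distinct members, and let $S$ be an integer.

(a) If a $\tfrac12$-NFL result for memory $S$ holds over the family, then $|F|\ge\min(2^S,|[f]|/2)$.

(b) Suppose $f$ is one-to-one with ordered values, $N$ is even, $1\le S\le N/300$, and $|F|\le2^S$. Then two algorithms with memory $S$ differ by more than $0.3$ in the probability that evaluation number $25S+1$ returns a value in the upper half.

**Proof:** For (a), suppose $|F|<2^S$, and let $A$ be a fixed enumeration of $\mathcal X$. Let $M$ be the indicator of $\{V(A,g):g\in F\}$. It has memory $S$, since it need only retain the prefix read so far or a failure state. Algorithm $A$ scores 1. By duality, the average score of $\sigma A$ over all $\sigma$ is $|F|/|[f]|$, which must therefore be at least $1/2$.

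For (b), note first that any algorithm can be imitated on $F$ with memory $S$. The state is a member $g$ of $F$, and step $i$ evaluates the $i$th point of the run on $g$. If some member agrees with $g$ at the earlier points and gives the value just seen, it becomes the state; otherwise the state is unchanged. The visited points always form an initial part of the run on the current state, so no point is repeated on any input.

Put $m=25S+1<N/10$. At each step before the last, consider the unvisited point most likely to have a value in the upper half, given the history. That probability is at least $0.4$. If it is below $0.9$, evaluate the point. Otherwise reserve the point for step $m$, and spend the intervening steps elsewhere.

Each evaluation of the first kind has conditional entropy above $0.4$ bits, and the function has entropy at most $S$. The expected number of such evaluations is thus at most $2.5S$, so a point is reserved with probability at least $0.9$. The algorithm scores at least $0.81$, whereas some fixed enumeration scores at most $1/2$. □

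For one-to-one functions, even $N$, fixed $\varepsilon\le0.3$ and $\log N\le S\le N/300$, the least key length that supports an $\varepsilon$-NFL result within $[f]$ therefore lies between $S$ and $O(S\log^6N)$.

A random choice of $2^{O(S+\log(N/\varepsilon))}$ permutations would also support such a result, by a union bound over programs. That argument gives no way to evaluate the functions quickly. The construction above provides one, at the price of the factor $\log^6N$.

## 8 Conclusions

An explicit pseudorandom generator of permutations for adaptive read-once programs is constructed. It yields an approximate No Free Lunch theorem inside every permutation class, for non-repeating algorithms and one-pass measures of bounded memory, over runs of any length.

The functions involved are as easy to describe and evaluate as the original function, apart from an overhead polynomial in the memory bound and in $\log(N/\varepsilon)$. For one-to-one functions, in the range given in Section 7, the necessary description length equals the memory up to a polylogarithmic factor. A compact description and fast evaluation thus do not by themselves offer a free lunch to a non-repeating search whose memory is somewhat smaller than that description.
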